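# Ranking Zero-Inventory Ordering Policies in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the computation of the $K$ cheapest zero-inventory ordering policies of an uncapacitated lot sizing problem with $n$ periods, setup costs, linear production and holding costs, and no backlogging. Sedeño-Noda solved this problem in $O(Kn^2)$ time and $O(Kn)$ space. Eppstein's $K$ shortest paths algorithm gives an implicit, unordered list of the policies in $O(n^2+K)$ time. We obtain such a list deterministically in $O(n\log n+K)$ time and $O(n+K)$ space, and in $O(n+K)$ time when there are no speculative motives. Both time bounds are optimal in the algebraic computation tree model. Ordering the list by cost takes $O(K\log K)$ additional time. The main tool is a deterministic linear-time algorithm for selecting the $K$ smallest entries of a Monge matrix.

Keywords: Economic lot sizing; Zero-inventory ordering policies; $K$ shortest paths; Monge matrices; Selection.

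In the Economic Lot Sizing (ELS) problem of Wagner and Whitin (1958), the demands of $n$ periods must be met on time at minimum setup, production and holding cost. Some optimal solution is a zero-inventory ordering (ZIO) policy, which produces only when the stock is empty. Such a solution can be found in $O(n\log n)$ time, and in $O(n)$ time when the costs give no speculative motive for holding stock (see Federgruen and Tzur (1991), Wagelmans et al. (1992), Aggarwal and Park (1993)).

Sedeño-Noda (n.d.) considered the problem of finding the $K$ best ZIO policies and solved it in $O(Kn^2)$ time and $O(Kn)$ space. General results already give a better bound. The policies are the paths of an acyclic network with $O(n^2)$ arcs, so the algorithm of Eppstein (1998) lists the $K$ best implicitly in $O(n^2+K)$ time, or in order of cost in $O(n^2+K\log K)$ time. These are the best bounds for general $K$ that we know of.

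In this paper we replace the term $n^2$ by $n\log(r+1)$, where $r-1<n$ is the number of periods with a speculative motive. Thus a list of the $n$ best policies is obtained within the classical time bounds for finding one. To do so, we keep only $O(n+K)$ arcs of the network and identify them by selection in Monge matrices.

For an $n\times n$ Monge matrix, Kravets and Park (1991) find the $K$ smallest entries in $O(n+K\log n)$ time, and Chan (2021) finds them in $O(n+K)$ expected time with a randomized algorithm. We attain Chan's bound deterministically.

Section 1 states the problem and reduces it to the selection of a few arcs. Section 2 develops the matrix selection algorithm. Section 3 gives the ranking algorithm, its complexity and a lower bound. Section 4 closes with an extension and an open question.

## 1. The lot sizing network and the $K$ best ZIO policies.

Period $i=1,\dots,n$ has demand $d_i\ge0$, unit production cost $p_i$, unit holding cost $h_i$ and setup cost $f_i\ge 0$. As in Sedeño-Noda (n.d.), we assume $d_n>0$. A *ZIO policy* consists of productions $x_i\ge0$ and stocks $I_i\ge0$ such that

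$$I_0=I_n=0,\qquad I_{i-1}+x_i-I_i=d_i,\qquad x_iI_{i-1}=0\qquad(i=1,\dots,n).$$

Its cost is $\sum_i(p_ix_i+h_iI_i)+\sum_{i:x_i>0}f_i$. We seek $K$ distinct policies such that no other policy is cheaper than any of them. If fewer than $K$ exist, all are returned, so we may assume $K\le 2^n$.

Arithmetic operations and comparisons on real numbers take unit time. We use linear-time selection (Blum et al. (1973)) throughout, as well as its weighted version, which follows by repeated splitting at the median.

Define

$$D_i=\sum_{t<i}d_t\quad(1\le i\le n+1),\qquad c_i=p_i+\sum_{t=i}^nh_t\quad(1\le i\le n).$$

Period $i<n$ has a *speculative motive* if $p_i+h_i<p_{i+1}$, that is, if $c_i<c_{i+1}$. Cutting the horizon after each such period divides it into $r$ *runs*, on each of which $c_i$ is non-increasing. The Wagner–Whitin case has $r=1$.

Let $G$ be the acyclic network on the nodes $0,1,\dots,n+1$ with the following arcs. There is an arc $(0,i)$ of length zero whenever $D_i=0$. There is a *production arc* $(i,j)$ whenever $D_i<D_j$, with length

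$$w_{ij}=f_i+c_i(D_j-D_i).$$

Consider a ZIO policy that produces in periods $i_1<\dots<i_q$, and put $i_{q+1}=n+1$. Then $D_{i_1}=0$ and $x_{i_t}=D_{i_{t+1}}-D_{i_t}>0$, so $0,i_1,\dots,i_{q+1}$ is a path of $G$. Conversely, each path from $0$ to $n+1$ arises from exactly one policy. Since $I_t=\sum_{i\le t}x_i-D_{t+1}$, the cost of a policy is the length of its path minus the constant $\sum_th_tD_{t+1}$. We therefore need $K$ shortest paths from $0$ to $n+1$.

Let $T$ be a tree of shortest paths to $n+1$. A path to $n+1$ from node $0$ is determined by its sequence of arcs outside $T$. An *implicit list* has one record of constant size for each path. The record holds the length, the last arc of this sequence, and a pointer to the record for the sequence without that arc. A path is recovered from its record in time proportional to its number of arcs. We use the following result.

**Eppstein's theorem** (Eppstein (1998)). *Given an acyclic network with $\nu$ nodes and $\mu$ arcs, and a shortest path tree to the destination, an unordered implicit list of $K$ shortest paths from the origin to the destination can be computed in $O(\nu+\mu+K)$ time and space.*

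Let $F_i$ be the distance from $0$ to $i$, and let $B_j$ be the distance from $j$ to $n+1$. All these distances are finite. The shortest path that uses the production arc $(i,j)$ has length

$$g_{ij}=F_i+w_{ij}+B_j.$$

Let $T'$ be a tree of shortest paths from $0$. The next lemma is an arc version of the reduction by via-paths of Smock and Wilson (2016).

**Lemma 1.** *Let $E$ consist of $K+n$ production arcs with smallest values $g_{ij}$, or of all production arcs if there are fewer. Let $G'$ be formed by $E$, $T$, $T'$ and the arcs leaving node $0$. Then any $K$ shortest paths of $G'$ are $K$ shortest paths of $G$.*

**Proof.** We may assume $G'\ne G$, so $|E|=K+n$. Let $\gamma$ be the largest value of $g$ on $E$. The tree $T$ has $n$ production arcs, and hence $|E\setminus T|\ge K$.

For $(i,j)\in E\setminus T$, follow $T'$ from $0$ to $i$, then $(i,j)$, and then $T$ from $j$ to $n+1$. This path lies in $G'$ and has length at most $\gamma$. Its last arc outside $T$ is $(i,j)$, so different arcs give different paths. Thus $G'$ has at least $K$ paths of length at most $\gamma$. A path not contained in $G'$ uses a production arc outside $E$, and so has length at least $\gamma$. ∎

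It remains to find $E$ without inspecting all the arcs.

## 2. Selecting the smallest entries of monotone matrices.

In this section, matrix entries are distinct elements of a totally ordered set, and an entry can be evaluated in constant time. Submatrices are represented by arrays of row and column indices.

**Definition 1.** A matrix $A$ is *totally monotone* if, for all $i<i'$ and $j<j'$,

$$A(i,j')<A(i,j)\ \Longrightarrow\ A(i',j')<A(i',j).$$

It is *doubly monotone* if both $A$ and its transpose are totally monotone.

Both properties pass to submatrices. Let $L(i,j)$ and $R(i,j)$ count the entries of row $i$ that are smaller than $A(i,j)$ and lie to its left and to its right, respectively. The *rank* of column $j$ in row $i$ is $1+L(i,j)+R(i,j)$. In a totally monotone matrix,

$$L(i,j)\text{ is non-increasing in }i,\qquad R(i,j)\text{ is non-decreasing in }i. \tag{1}$$

We first find the $k$ smallest entries in every row of an $m\times\ell$ matrix. Kravets and Park (1991) do this in $O(k(m+\ell))$ time, but we need $O(km+\ell)$. We follow the scheme that Aggarwal et al. (1987) introduced for row minima, which alternates column elimination with row sampling. Here the elimination treats whole groups of columns at once.

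**Lemma 2.** *Given a totally monotone $m\times\ell$ matrix and an integer $k\ge1$, one can find in $O(\ell)$ time at most $32km$ columns that contain every entry of rank at most $k$.*

**Proof.** We describe one pass, in which ranks refer to the matrix at the start of the pass. Divide the columns into consecutive groups of $4k$, leaving fewer than $4k$ columns over. We maintain a stack of at most $m$ groups, each with between $3k$ and $4k$ columns. The invariant is that every column of the group at height $t$ has rank greater than $k$ in all rows $i<t$.

The groups are treated from left to right. A new group $Y$ is pushed if the stack is empty. Otherwise, let $X$ be the top group and $t$ its height. Let $\xi$ and $\eta$ be the $k$th smallest entries of row $t$ within $X$ and within $Y$, respectively. There are two cases.

A) $\eta<\xi$. Set aside the $k$ columns of $X$ that are smallest in row $t$. Every other column $j$ of $X$ has $R(t,j)\ge k$. By (1) and the invariant, its rank exceeds $k$ in every row, and we delete it. Pop $X$ and treat $Y$ again.

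B) $\xi<\eta$. Set aside the $k$ columns of $Y$ that are smallest in row $t$. Each of the other $3k$ columns has $L(t,j)\ge k$, and so has rank greater than $k$ in all rows $i\le t$. Push these columns as a group if $t<m$, and delete them if $t=m$. This ends the treatment of $Y$.

Each step takes $O(k)$ time and either pops a group or ends the treatment of one. The pass therefore takes $O(\ell)$ time.

The surviving columns are those set aside, those on the stack and those left over. At most $2k$ columns of each original group are set aside, so there are at most $\ell/2+8km$ survivors. This is at most $3\ell/4$ when $\ell>32km$. The deletions do not change the $k$ smallest entries of any row. We repeat the pass on the survivors, in their original order, until at most $32km$ remain. The running times decrease geometrically. ∎

**Lemma 3.** *The $\min\{k,\ell\}$ smallest entries of every row of a totally monotone $m\times\ell$ matrix can be listed, from left to right in each row, in $O(km+\ell)$ time.*

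**Proof.** Apply Lemma 2 and number the remaining columns $1,\dots,\ell'$. If $m<4$ or $\ell'\le2k$, only $O(km)$ entries remain and we select directly. Otherwise, recursively find the $2k$ smallest entries of the *sampled* rows $4,8,12,\dots$. For a sampled row $a$, let $S_a$ be the set of their columns, and let $\mu_a$ be the $k$th member of $S_a$ from the left.

We claim that $\mu_a\le\mu_b$ for sampled rows $a<b$. Suppose that $\mu_b<\mu_a$. Among the columns $j\le\mu_b$, the set $S_b$ then has more members than $S_a$, and among the remaining columns it has fewer. So there are $j<j'$ with $j\in S_b\setminus S_a$ and $j'\in S_a\setminus S_b$. This gives $A(a,j')<A(a,j)$ and $A(b,j)<A(b,j')$, a contradiction.

Let row $i$ lie between consecutive sampled rows $a<b$. A column $j<\mu_a$ outside $S_a$ has $R(a,j)\ge k$. A column $j>\mu_b$ outside $S_b$ has $L(b,j)\ge k$. By (1), the $k$ smallest entries of row $i$ lie in the columns

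$$\{j\in S_a:j<\mu_a\}\ \cup\ \{\mu_a,\dots,\mu_b\}\ \cup\ \{j\in S_b:j>\mu_b\}.$$

Before the first sampled row we take $S_a=\varnothing$ and $\mu_a=1$. After the last one we take $S_b=\varnothing$ and $\mu_b=\ell'$. Selection in row $i$ takes $O(k+\mu_b-\mu_a)$ time. Each gap has at most three rows, so the total is $O(km+\ell')$. The answer for a sampled row $a$ is selected from $S_a$.

The recursive call has at most $m/4$ rows, at most $32km$ columns, and parameter $2k$. The product $km$ therefore falls by a factor of at least two at each call, and the total time is $O(km+\ell)$. One final bucket sort by column orders all the lists. ∎

**Definition 2.** A *$k$-pivot* of a row is an entry whose rank is at least $k$ and less than $8k$.

The key fact is that pivots cost much less than $k$ per row. The proof uses the idea behind shallow cuttings (Matoušek (1992)), namely that one small set of columns serves many rows. Approximate row medians were studied by Mansour et al. (1993).

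**Lemma 4.** *For $1\le k\le\ell$, a $k$-pivot of every row of a totally monotone $m\times\ell$ matrix can be found in $O((m+\ell)\sqrt k)$ time.*

**Proof.** Reversing both the order of the columns and the order on the entries preserves total monotonicity. Hence Lemma 3 also finds row maxima in linear time. If $\ell<8k$, the row maxima are $k$-pivots.

Otherwise, put $q=\lceil\sqrt k\rceil$ and sample the rows $1,1+q,1+2q,\dots$ together with row $m$. For every sampled row $a$, compute the set $S_a$ of columns of rank at most $4k$. By Lemma 3 this takes $O(m\sqrt k+\ell)$ time, and it provides pivots for the sampled rows. Call the gap between consecutive sampled rows $a<b$ *good* if $|S_a\cap S_b|\ge k$, and *bad* otherwise.

In a good gap, choose $k$ columns of $S_a\cap S_b$. By (1), the rank of such a column $j$ in any row of the gap is at most

$$1+L(a,j)+R(b,j)\le 8k-1.$$

In each of these rows, the largest of the $k$ chosen entries is therefore a $k$-pivot. Intersecting the two ordered lists and finding the row maxima takes $O(k+q)$ time per gap, and $O(m\sqrt k+\ell)$ time in all.

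In a bad gap, more than $k$ columns $j$ have rank at most $2k$ in row $a$ and rank greater than $4k$ in row $b$. For such a column, $L(b,j)\le L(a,j)\le2k-1$, and consequently

$$R(a,j)<2k<R(b,j).$$

By (1), a given column satisfies these inequalities in at most one gap. So there are at most $\ell/k$ bad gaps, and they contain at most $q\ell/k$ rows. A single application of Lemma 3 to all these rows finds their $k$th smallest entries in $O(q\ell)$ time. ∎

Now consider a family of doubly monotone matrices whose entries are all distinct. Its *size* $N$ is the total number of rows and columns. The next procedure assumes that $K\ge N$ and that the family has at least $K$ entries. Its repeated halving follows Kravets and Park (1991), and its weighted selection is in the manner of Frederickson and Johnson (1982). Because the halving uses only pivots, the stages become geometrically cheaper.

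**Procedure (SSE) SelectSmallestEntries**

1. For $s=0,1,\dots$, while the family is not empty, let $N_s$ be its size, put $k_s=\lceil4K/N_s\rceil$, and do the following.
   - Transpose each matrix that has more columns than rows.
   - Compute a $k_s$-pivot of each row. Use $+\infty$ for a row with fewer than $k_s$ entries.
   - If the family has $m$ rows, remove the $\lceil m/2\rceil$ rows with largest pivots, and discard the matrices left empty.

   A removed row, with the entries it has when removed, is a *segment of stage $s$*. The segments removed from one matrix at one stage form a *block*.
2. In each segment of each stage $s$, compute a $k$-pivot for every $k\in\{1,8,8^2,\dots\}$ that exceeds neither $k_s$ nor the length of the segment. Give this pivot weight $k$.
3. Among the pivots of step 2, find the least $\theta$ such that the pivots not exceeding $\theta$ have total weight at least $2K$. If there is none, put $\theta=+\infty$.
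4. For each segment $\sigma$, let $u_\sigma$ be the largest weight of one of its pivots smaller than $\theta$, or $1$ if it has no such pivot. Collect the $64u_\sigma$ smallest entries of $\sigma$, or all of them if there are fewer.
5. Return the $K$ smallest collected entries.

**Theorem 1.** *The $K$ smallest entries of a family of doubly monotone matrices of size $N$ can be found deterministically, as an unordered set, in $O(N+K)$ time and space.*

**Proof.** If $K<N$, we find the $N$ smallest entries and select among them. If the family has at most $K$ entries, we list them all. We may therefore assume that SSE applies. Let $\tau$ be the $K$th smallest entry, and call the entries not exceeding $\tau$ *wanted*.

*Correctness.* The segments partition the entries. We first show that

$$\text{a segment of stage }s\text{ has fewer than }8k_s\text{ wanted entries.}\tag{2}$$

This is clear if its pivot $v$ in step 1 is infinite. Otherwise, the segment and the retained rows make up at least $m/2\ge N_s/4$ rows, each with at least $k_s$ entries not exceeding $v$. Hence $\tau\le v$, and (2) follows because $v$ has rank less than $8k_s$.

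Next we show that $\tau\le\theta$. Assume that $\theta$ is finite. In one segment, the pivots not exceeding $\theta$, if any, have total weight less than twice the largest of their weights. That largest weight is at most the number of entries of the segment not exceeding $\theta$. Summing over the segments, at least $K$ entries do not exceed $\theta$.

Now let $\sigma$ be a segment of stage $s$. If it has a pivot of weight $8u_\sigma$, this pivot is at least $\theta\ge\tau$ and has rank less than $64u_\sigma$. If it has none, then either its length is less than $8u_\sigma$, or $k_s<8u_\sigma$ and (2) applies. In every case $\sigma$ has fewer than $64u_\sigma$ wanted entries, so step 4 collects them all.

*Complexity.* We have $N_{s+1}\le3N_s/4$ and $k_s\le5K/N_s$. Therefore

$$\sum_sN_s\sqrt{k_s}\ \le\ \sum_s\sqrt{5KN_s}\ =\ O(\sqrt{KN})\ =\ O(K).\tag{3}$$

By Lemma 4 and (3), step 1 takes $O(K)$ time. The blocks of stage $s$ are totally monotone and have total size at most $N_s$. Applying Lemma 4 to them for each power of 8 up to $k_s$ takes $O(N_s\sqrt{k_s})$ time. Hence steps 2 and 3 also take $O(K)$ time.

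The pivots smaller than $\theta$ have total weight less than $2K$, and there are at most $N$ segments. Thus $\sum_\sigma u_\sigma\le2K+N$. In step 4, we group the rows of each block by their value of $u_\sigma$ and apply Lemma 3 to each group. A block of stage $s$ has at most $1+\log_8k_s$ groups, so by (3) the time is

$$O\Big(\sum_\sigma u_\sigma+\sum_sN_s(1+\log k_s)\Big)=O(K).$$

Step 5 selects among $O(K)$ entries. The space is bounded by the running time. ∎

## 3. A near-linear algorithm for the $K$ best ZIO policies.

We now arrange the production arcs in doubly monotone matrices. The construction adapts the divide-and-conquer scheme of Aggarwal and Park (1993), with runs in place of single periods.

Attach node $n+1$ to the last run. Build a balanced binary tree whose leaves are the $r$ runs in time order. It has $H=1+\lceil\log_2r\rceil$ levels, and each vertex represents an interval of nodes of $G$. We assign matrices to the vertices as follows.

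(a) A leaf with interval $X$ has one matrix, with rows $X\setminus\{n+1\}$ and columns $X$, both in time order.

(b) Consider an inner vertex whose left and right children have intervals $X$ and $Y$, and let $\delta=D_{\max X}$. It has two matrices, with positions

$$\{i\in X:D_i<\delta\}\times Y\qquad\text{and}\qquad\{i\in X:D_i=\delta\}\times\{j\in Y:D_j>\delta\}.$$

Their rows are in non-increasing order of $c_i$, and their columns are in time order. Empty matrices are dropped.

The positions in (b) are exactly the production arcs from $X$ to $Y$. Thus every production arc occurs exactly once, and positions that are not arcs occur only in (a). The matrices of one level have total size at most $2(n+1)$.

The entry in position $(i,j)$ is $(0,g_{ij},i,j)$ if $(i,j)$ is a production arc, and $(1,i-j,i,j)$ otherwise. Entries are compared lexicographically. They are distinct, and arcs precede all other positions.

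**Lemma 5.** *All these matrices are doubly monotone. This remains true if $F_i$ and $B_j$ are replaced by arbitrary real numbers in the definition of $g_{ij}$.*

**Proof.** Let row $i$ precede row $i'$, and let column $j$ precede column $j'$. Then $c_i\ge c_{i'}$ and $D_j\le D_{j'}$. If all four positions are arcs, then

$$g_{ij}+g_{i'j'}-g_{ij'}-g_{i'j}=(c_i-c_{i'})(D_j-D_{j'})\le0.\tag{4}$$

Hence $g_{i'j'}-g_{i'j}\le g_{ij'}-g_{ij}$. A tie between the two columns is resolved in the same way in both rows, so the implication of Definition 1 holds. The argument for the transpose is symmetric.

Otherwise the matrix belongs to a leaf. Position $(i',j)$ is then not an arc, since $D_i\le D_{i'}<D_j\le D_{j'}$ would make all four positions arcs. Its entry exceeds the entry at $(i',j')$, so the conclusion of the implication holds for the matrix. It also exceeds the entry at $(i,j)$, so the premise of the implication fails for the transpose. ∎

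The distances are computed by standard methods. We give the details in order to cover zero demands and the dependence on $r$.

**Lemma 6.** *The distances $F$ and $B$ and the trees $T$ and $T'$ can be computed in $O(nH)$ time and $O(n)$ space.*

**Proof.** Merging the runs sorts the periods by $c_i$ in $O(nH)$ time. While traversing the binary tree, we split the sorted list of a vertex between its children on entry and merge it again on exit. This supplies all row orders in $O(nH)$ time and $O(n)$ space.

Start with $F_j=0$ if $D_j=0$, and $F_j=+\infty$ otherwise. At an inner vertex, first process the left child. Then update the labels of the right child with the column minima of $F_i+w_{ij}$ in the two matrices. Finally, process the right child. By Lemmas 3 and 5, the update takes time linear in the size of the matrices.

When a leaf $X$ is reached, all arcs entering it from earlier runs have been accounted for. For $j\in X$ in increasing order, update $F_j$ with

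$$\min\{(F_i+f_i-c_iD_i)+c_iD_j:\ i\in X,\ D_i<D_j\}.$$

This evaluates a lower envelope of lines. The lines arrive with non-increasing slopes $c_i$, and the query points $D_j$ are non-decreasing. The envelope can therefore be kept in a double-ended queue, which each line enters and leaves at most once (see Van Hoesel et al. (1994)). The leaf takes $O(|X|)$ time.

For $B$, start with $B_{n+1}=0$ and the other labels infinite, process right children first, and use row minima of $w_{ij}+B_j$. In a leaf, for the periods $i$ in decreasing order, update $B_i$ with

$$f_i-c_iD_i+\min\{B_j+D_jc_i:\ j\in X,\ D_j>D_i\}.$$

The slopes $D_j$ again arrive in non-increasing order, and the query points $c_i$ are non-decreasing. Lastly, $B_0=\min\{B_i:D_i=0\}$.

Each level takes $O(n)$ time, and the minimizing arcs form the two trees. ∎

**Sparse Ranking (SR) Algorithm**

1. Compute $D$, $c$ and the runs, and sort the periods by $c_i$.
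2. Compute $F$, $B$, $T$ and $T'$ by Lemma 6.
3. Set $K'=K+n$ and $Q=\varnothing$. Divide the $H$ levels into batches of $\lceil K'/n\rceil$ levels, the last possibly smaller.
4. For each batch, find the $K'$ smallest entries of its matrices by Theorem 1. Add them to $Q$, and keep only the $K'$ smallest members of $Q$.
5. Let $E$ be the set of production arcs in $Q$, and build the network $G'$ of Lemma 1.
6. Apply Eppstein's theorem to $G'$ and $T$, and subtract $\sum_th_tD_{t+1}$ from each length.

**Theorem 2.** *For an instance with $n$ periods and $r$ runs, the SR algorithm deterministically computes an unordered implicit list of the $K$ best ZIO policies, with their costs, in*

$$O(n\log(r+1)+K)\ \text{time and}\ O(n+K)\ \text{space}.$$

*The time is thus $O(n\log n+K)$ in general and $O(n+K)$ without speculative motives. Ordering the list by cost takes $O(K\log K)$ additional time. The production periods and lot sizes of a listed policy can be written out in time proportional to its number of setups.*

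**Proof.** After step 4, $Q$ holds the $K'$ smallest entries of all the matrices, or every entry if there are fewer. Arcs precede the other positions and are ordered by $g$. Hence $E$ satisfies the hypothesis of Lemma 1, and the output is correct.

Steps 1 and 2 take $O(nH)$ time and $O(n)$ space. The index arrays of one level are built in $O(n)$ time, by distributing the sorted list of periods among the vertices of that level. A batch has size at most $2(n+1)\lceil K'/n\rceil=O(K')$. By Lemma 5 and Theorem 1, it is processed in $O(K')$ time and space. There are at most $1+nH/K'$ batches, and they reuse the same space. So step 4 takes $O(K'+nH)$ time and $O(K')$ space.

The network $G'$ has $O(n+K)$ arcs, so steps 5 and 6 take $O(n+K)$ time and space. The last two claims follow by sorting the records and by the definition of an implicit list. ∎

The output may also be required as $K$ full production vectors in order of cost. Since $\log_2K\le n$, these are obtained in $O(n\log(r+1)+Kn)$ time, still with $O(n+K)$ working space.

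To show that the first term of the running time is necessary, we apply the theorem of Ben-Or (1983) in the usual way. It states that an algebraic computation tree deciding membership in a set $W\subseteq\mathbb R^q$ with $M$ connected components has depth at least $\kappa\log M-\kappa'q$, for absolute constants $\kappa,\kappa'>0$.

**Theorem 3.** *Let $1\le r\le n$ and $1\le K\le2^{n-1}$. In the algebraic computation tree model, with one step charged per output record, listing the $K$ best ZIO policies and their costs for instances with $n$ periods and at most $r$ runs takes $\Omega(n\log(r+1)+K)$ steps in the worst case.*

**Proof.** An instance with positive demands has $2^{n-1}$ policies, so $K$ steps are necessary. The optimal cost can be read from the output in $O(K)$ steps. It is therefore enough to show that computing the optimal cost takes $\Omega(n\log(r+1))$ steps.

If $d_i=h_i=1$, $p_i=0$ and $0<f_i<1$ for all $i$, there is one run and the optimal cost is $\sum_if_i$. This gives $\Omega(n)$, so we may assume that $r$ exceeds a large constant.

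Put $\alpha=\lfloor r/2\rfloor$, $\beta=\lfloor n/(2\alpha)\rfloor$ and $q=\alpha\beta$, so that $n/4\le q\le n/2$. Let $Z$ be the set of vectors in $[1,q]^q$ that are non-decreasing on each of $\alpha$ consecutive groups of $\beta$ coordinates. For $z\in Z$, define an instance with zero holding costs by setting, for $i=1,\dots,q$,

$$d_i=0,\qquad p_i=2q-2z_i,\qquad f_i=z_i^2-\tfrac1{16},$$

$$d_{q+i}=1,\qquad p_{q+i}=2q-2i+1,\qquad f_{q+i}=0.$$

There are at most $\alpha+1\le r$ runs. Placing $n-2q$ copies of period 1 at the start changes neither the number of runs nor the optimal cost.

Within the last $q$ periods, it is cheapest to produce each unit in its own period. Doing this for all units costs $q^2$. Alternatively, a policy produces the first $u\ge1$ units in one period $i\le q$, and then its least cost is

$$z_i^2-\tfrac1{16}+(2q-2z_i)u+(q-u)^2=q^2+(z_i-u)^2-\tfrac1{16}.$$

Thus the optimal cost equals $q^2$ exactly when every $z_i$ lies in one of the $q-1$ intervals $[u+\frac14,u+\frac34]$, $u=1,\dots,q-1$. Let $W\subseteq Z$ be the set of these vectors. Different assignments of coordinates to intervals lie in different components of $W$, so the number of components is at least

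$$\binom{q+\beta-2}{\beta}^{\alpha}\ \ge\ \Big(\frac{q-1}{\beta}\Big)^{q}\ \ge\ (\alpha-1)^q.$$

Membership in $W$ is decided by one computation of the optimal cost and $O(n)$ further steps. Ben-Or's theorem now gives $\Omega(n\log r)$. ∎

## 4. Conclusions.

An unordered implicit list of the $K$ best ZIO policies can be computed in $O(n\log(r+1)+K)$ time and $O(n+K)$ space, and this time is optimal in the algebraic computation tree model. It improves on the bound $O(n^2+K)$ whenever $K=o(n^2)$. For larger $K$, that bound was already linear in the output.

The method applies beyond lot sizing. Consider a network on $n$ nodes with an arc $(i,j)$ for every $i<j$. Suppose that the lengths can be evaluated in constant time and satisfy the Monge condition $w_{ij}+w_{i'j'}\le w_{ij'}+w_{i'j}$ for $i<i'<j<j'$. The algorithm of Wilber (1988) gives all distances from the first node and to the last node in $O(n)$ time. Lemma 5 holds for the single matrix of type (a), with the Monge condition in place of (4). Theorem 1, Lemma 1 and Eppstein's theorem then give an unordered implicit list of $K$ shortest paths from the first node to the last in deterministic $O(n+K)$ time.

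Theorem 3 does not account for the $O(K\log K)$ time spent ordering the list. We leave open whether this term can be reduced when $K$ is much larger than $n$.

## References.

Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., Wilber, R., 1987. Geometric applications of a matrix-searching algorithm. Algorithmica 2, 195-208.

Aggarwal, A., Park, J. K., 1993. Improved algorithms for economic lot size problems. Operations Research 41, 549-571.

Ben-Or, M., 1983. Lower bounds for algebraic computation trees. Proceedings of the 15th ACM Symposium on Theory of Computing, 80-86.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., Tarjan, R. E., 1973. Time bounds for selection. Journal of Computer and System Sciences 7, 448-461.

Chan, T. M., 2021. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. Proceedings of the 32nd ACM-SIAM Symposium on Discrete Algorithms.

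Eppstein, D., 1998. Finding the k shortest paths. SIAM Journal on Computing 28, 652-673.

Federgruen, A., Tzur, M., 1991. A simple forward algorithm to solve general dynamic lot sizing models with n periods in O(n log n) or O(n) time. Management Science 37, 909-925.

Frederickson, G. N., Johnson, D. B., 1982. The complexity of selection and ranking in X+Y and matrices with sorted columns. Journal of Computer and System Sciences 24, 197-208.

Kravets, D., Park, J. K., 1991. Selection and sorting in totally monotone arrays. Mathematical Systems Theory 24, 201-220.

Mansour, Y., Park, J. K., Schieber, B., Sen, S., 1993. Improved selection in totally monotone arrays. International Journal of Computational Geometry and Applications 3, 115-132.

Matoušek, J., 1992. Reporting points in halfspaces. Computational Geometry 2, 169-186.

Sedeño-Noda, A., n.d. Ranking zero-inventory ordering policies. Manuscript, Universidad de La Laguna.

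Smock, B., Wilson, J., 2016. A comprehensive theory of cascading via-paths and the reciprocal pointer chain method. arXiv:1603.09205.

Van Hoesel, S., Wagelmans, A., Moerman, B., 1994. Using geometric techniques to improve dynamic programming algorithms for the economic lot-sizing problem and extensions. European Journal of Operational Research 75, 312-331.

Wagelmans, A., Van Hoesel, S., Kolen, A., 1992. Economic lot sizing: an O(n log n) algorithm that runs in linear time in the Wagner-Whitin case. Operations Research 40, S145-S156.

Wagner, H. M., Whitin, T. M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89-96.

Wilber, R., 1988. The concave least-weight subsequence problem revisited. Journal of Algorithms 9, 418-425.
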